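# Optimal Tropical Classification with Fermat–Weber Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical logistic regression assigns a phylogenetic tree to the class whose Fermat–Weber point is nearest. A sample can have a whole polytope of such points, and we ask which of them should be used. Under the tropical Laplace model for which the method was designed, the answer is to measure the distance to the entire polytope.

Suppose that there are $n$ training observations per class in $\mathbb R^e/\mathbb R\mathbf 1$, and that the centres differ by $\Delta$ per coordinate on average, in units of the dispersion. We prove that the error of the resulting classifier tends to zero when $\Delta\gg\max(1,\sqrt{e/n})$, and that no classifier improves on this rate. There are no logarithmic losses, tuning parameters or restrictions on $n/e$.

Single points are polynomially worse. For $n$ between $\log^2e$ and $e/\log^8e$, every translation-equivariant way of selecting a Fermat–Weber point is asymptotically a coin toss when all coordinates of the centres differ by $o((e/n)^{3/4})$. The exponent $3/4$ is sharp.

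## Introduction

A phylogenetic tree with $m$ leaves is recorded by its $e=\binom m2$ pairwise distances, and tropical methods regard this vector as a point of $\mathbb R^e/\mathbb R\mathbf 1$. Since $e$ is quadratic in $m$, it can easily exceed the number of available gene trees. One hundred taxa already give $e=4950$.

Aliatimis, Yoshida, Boyaci and Grant [1] introduced logistic regression on this space. Their two-species model comes from two tropical Laplace distributions with a common dispersion. Their algorithm replaces each unknown centre by a Fermat–Weber point of its class, and assigns a new tree to the nearer point. They prove consistency in fixed dimension, where all Fermat–Weber points have the same limit and the choice among them is immaterial. They also bound the generalization error and suggest that tighter bounds should be sought. Their bound tends to zero only if the tropical distance between the centres is at least of order $e$ times the dispersion.

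The geometry of Fermat–Weber points is now well understood. Lin and Yoshida [8] showed that they form a polytope. Comăneci and Joswig [3] related an asymmetric version to transportation. Sabol, Barnhill, Yoshida and Miura [10] showed that the polytope is a polytrope and computed it by minimum-cost flow. Its stability under noise is studied in [4], and the uniqueness of the related Fréchet means in [12]. On the statistical side, there are VC bounds for tropical support vector machines [13] and high-dimensional classification boundaries for models with independent coordinates [7]. We know of no earlier determination of the sample size needed in the tropical Laplace model.

In this paper we determine that sample size, and show that it is attained by keeping the whole Fermat–Weber set. The main step is to control the dual variables of a random assignment problem, simultaneously for all of its optimal solutions. Graph expansion was used to control random assignments by Talagrand [11] and by Frieze and Sorkin [5]. We combine it with a leave-one-out argument, which removes the logarithmic factors.

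Section 1 gives the necessary background. Section 2 defines the classifier and states its optimality. Section 3 discusses computation and the cost of selecting a single point. Section 4 compares the methods on an example, and Section 5 is a discussion. All proofs are in Appendix A.

## 1 Tropical Geometry and Fermat–Weber Sets

### 1.1 Tropical Basics

The letter $e\ge2$ always denotes the dimension, and $[e]=\{1,\dots,e\}$. Coordinatewise maxima and minima of vectors are written $\vee$ and $\wedge$. Subsets of $\mathbb R^e/\mathbb R\mathbf 1$ are identified with their preimages in $\mathbb R^e$.

**Definition 1.1 (Tropical distance).** Put $\|x\|_{\rm tr}=\max_jx_j-\min_jx_j$ and $d(x,y)=\|x-y\|_{\rm tr}$. For a closed set $P$, put $d(x,P)=\min_{\omega\in P}d(x,\omega)$.

**Definition 1.2 (Fermat–Weber set).** For a sample $S=(X_1,\dots,X_n)$, let $f_S(\omega)=\sum_id(X_i,\omega)$. The minimum of $f_S$ is denoted by $F(S)$, and its set of minimizers by ${\rm FW}(S)$.

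**Proposition 1.3.** *Let $P={\rm FW}(S)$ and $\rho_{jj'}=\max_{\omega\in P}(\omega_j-\omega_{j'})$. Then*

*(i) $P$ is closed under $\vee$ and $\wedge$;*

*(ii) $d(x,P)=\max_{j,j'}(x_j-x_{j'}-\rho_{jj'})$;*

*(iii) $d(x,P)=F(S\cup\{x\})-F(S)$.*

Part (i) is in [10], and (ii) is a standard property of polytropes. Part (iii) rests on the growth bound for $f_S$ in [4, Lemma 14]. Short proofs are included for completeness.

### 1.2 Tropical Laplace Distribution

The tropical Laplace distribution with centre $\omega$ and dispersion $\sigma$ has density $\exp(-d(x,\omega)/\sigma)/(e!\,\sigma^{e-1})$, see [1]. We use the following variant of the gamma-mixture representation of norm-based densities [6].

**Lemma 1.4.** *Let $Z$ list the first $e$ arrival times of a unit-rate Poisson process in uniformly random order, and let $R$ be the next arrival time. Then $\omega+\sigma Z$, taken modulo $\mathbb R\mathbf 1$, is tropical Laplace. Given $R$, the coordinates of $Z$ are independent and uniform on $[0,R]$. Moreover, $\mathbb ER^{-1}=1/e$ and $\mathbb ER^{-2}\le2/e^2$.*

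## 2 Method

For $y\in\{0,1\}$, let $S_y$ consist of $n$ tropical Laplace observations with centre $\omega_y$ and dispersion $\sigma$. A label $Y$ is uniform on $\{0,1\}$, and a test observation $X$ is drawn from class $Y$. All draws are independent. The generalization error of a classifier $C$ trained on $(S_0,S_1)$ is
$${\rm Err}(C)=\mathbb P(C(X)\ne Y),$$
where the probability includes the training data. We write $\delta=(\omega_1-\omega_0)/\sigma$.

### 2.1 Optimal Classifier

**Definition 2.1 (Nearest-set classifier).**
$$C_{\rm set}(x)=\mathbb I\big(d(x,{\rm FW}(S_0))>d(x,{\rm FW}(S_1))\big).$$

By Proposition 1.3(iii), this rule places $x$ in the class that gives the larger maximized joint likelihood. It is therefore the tropical case of the likelihood ratio criterion of discriminant analysis [2, Chapter 6]. For Gaussian classes with equal sample sizes and a common known covariance, that criterion coincides with the plug-in rule. Here the two have different rates.

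### 2.2 Generalization Error

The difficulty of the problem is measured by a function of Huber type,
$$\psi(t)=\frac{|t|}e\min\Big(1,\frac{n|t|}e\Big),\qquad H(\delta)=\min_{c\in\mathbb R}\sum_{j=1}^e\psi(\delta_j-c).$$

**Theorem 2.2 (Upper bound).** *For every $\epsilon>0$ there is a constant $H_\epsilon$ such that, for all $e\ge2$, $n\ge1$, $\sigma>0$ and all centres,*
$$H(\delta)\ge H_\epsilon\quad\Longrightarrow\quad{\rm Err}(C_{\rm set})\le\epsilon.$$

The converse holds even for a classifier that is told everything about the centres except the signs of their coordinates. For $\gamma\in[0,\infty)^e$, let ${\rm Err}_\gamma$ be the error averaged over the centres
$$\omega_1=-\omega_0=\tfrac\sigma2(s_1\gamma_1,\dots,s_e\gamma_e),\qquad s\in\{-1,1\}^e.$$

**Theorem 2.3 (Lower bound).** *Every classifier $C$, which may depend on $\gamma$ and $\sigma$, satisfies*
$${\rm Err}_\gamma(C)\ge\frac12-\sum_{j=1}^e\psi(\gamma_j).$$

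Define the mean absolute separation and the critical scale by
$$\Delta(\delta)=\min_c\frac1e\sum_j|\delta_j-c|,\qquad\lambda=\max\big(1,\sqrt{e/n}\big).$$

**Corollary 2.4 (Optimality).** *Let $e\to\infty$, and let $n$, $\gamma$ and $D>0$ depend arbitrarily on $e$.*

*(i) If $\sum_j\psi(\gamma_j)\to\infty$, then ${\rm Err}_\gamma(C_{\rm set})\to0$. If $\sum_j\psi(\gamma_j)\to0$, then $\inf_C{\rm Err}_\gamma(C)\to1/2$.*

*(ii) If $D/\lambda\to\infty$, then $\sup_{\Delta(\delta)\ge D}{\rm Err}(C_{\rm set})\to0$. If $D/\lambda\to0$, then every classifier has $\sup_{\Delta(\delta)\ge D}{\rm Err}(C)\ge1/2-o(1)$.*

Thus one rule attains the threshold for every profile $\gamma$, whether sparse or dense. For large $\Delta$, the minimax number of training observations per class is of order $1+e/\Delta^2$.

Classical logistic regression on $\mathbb R^e/\mathbb R\mathbf 1$ produces a linear classifier. Such classifiers have a limitation that more data cannot remove.

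**Proposition 2.5.** *Every classifier $C(x)=\mathbb I(v^Tx>c)$ with $v^T\mathbf 1=0$, however it is trained, has ${\rm Err}(C)\ge\frac12-\sqrt3\,\|\delta\|_2/e$.*

## 3 Optimization

### 3.1 Fermat–Weber Set

The matrix $\rho$ of Proposition 1.3 is obtained from one minimum-cost flow and one all-pairs shortest path computation [10]. Training $C_{\rm set}$ consists of computing this matrix for each class. By Proposition 1.3(ii), each prediction then takes $O(e^2)$ operations. The dispersion need not be estimated.

### 3.2 Fermat–Weber Point

Algorithm 2 of [1] instead calls a Fermat–Weber solver once on each class.

**Definition 3.1 (Selection).** A *selection* is a measurable, possibly randomized, rule $\tilde\omega(S)\in{\rm FW}(S)$ such that $\tilde\omega(S+v)=\tilde\omega(S)+v$ for all $v$ and every value of the random seed. Its classifier is
$$C_{\tilde\omega}(x)=\mathbb I\big(d(x,\tilde\omega(S_0))>d(x,\tilde\omega(S_1))\big),$$
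where the two calls use independent seeds.

Examples include the centroid of the polytope, a lexicographically extreme vertex, and the limit of a convergent subgradient method started at the sample mean.

**Theorem 3.2 (Cost of selecting a point).** *Let $e\to\infty$ and $\log^2e\le n\le e/\log^4e$.*

*(i) If $\|\delta\|_{\rm tr}=o((e/n)^{3/4})$, then ${\rm Err}(C_{\tilde\omega})\to1/2$ for every sequence of selections.*

*(ii) Suppose also that $n\le e/\log^8e$ and $D/(e/n)^{3/4}\to\infty$. There is a selection, depending only on $e,n,\sigma,D$, such that ${\rm Err}(C_{\tilde\omega})\to0$ whenever at least $e/4$ coordinates of $\delta$ are at least $D$ and at least $e/4$ are at most $-D$.*

Informally, when $n\ll e$ the Fermat–Weber set contains a box with sides of order $\sigma e/n$. The largest coordinates of a new observation are best compared with the upper corner of the box, and the smallest with the lower corner. The distance to the set makes both comparisons. A single point must be fixed before it is known which coordinates will be large.

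## 4 Results for a Toy Example

Take $\gamma=(D,\dots,D)$, so that every coordinate of the two centres differs by $\pm D\sigma$. Let $D=e^\theta$ with $0<\theta<1/2$, and let $\log^2e\le n\le e/\log^8e$. Corollary 2.4, Theorem 3.2 and Proposition 2.5 give the following limits as $e\to\infty$.

| Classifier | ${\rm Err}_\gamma\to1/2$ | ${\rm Err}_\gamma\to0$ |
|---|---|---|
| Best possible | $n\ll e/D^2$ | $n\gg e/D^2$ |
| Nearest Fermat–Weber set | $n\ll e/D^2$ | $n\gg e/D^2$ |
| Best selection of Fermat–Weber points | $n\ll e/D^{4/3}$ | $n\gg e/D^{4/3}$ |
| Any linear classifier | always | never |

In the range $e/D^2\ll n\ll e/D^{4/3}$, the two polytopes classify almost perfectly, while every selection from them is asymptotically a coin toss. The error bound of [1] for known centres is $\frac12\mathbb P({\rm Gamma}(e-1)\ge\|\delta\|_{\rm tr}/2)$, which tends to $1/2$ throughout this example.

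## 5 Discussion

In high dimension, the extent of the Fermat–Weber set carries information that is needed for optimal classification. Keeping the set requires only polynomial-time computation, and improves the critical separation from $(e/n)^{3/4}$ to $(e/n)^{1/2}$.

These results concern the tropical Laplace model on the whole of $\mathbb R^e/\mathbb R\mathbf 1$. They do not cover coalescent gene trees, which lie in the much smaller space of ultrametrics, and we have not tested the classifier on data. Theorem 3.2 concerns points selected separately for each class. It does not cover points chosen jointly from both samples, or the maximizer of the logistic likelihood. The limiting error when $H(\delta)$ is of constant order also remains open.

## A Proofs

By scaling, we take $\sigma=1$. We write $t_+=\max(t,0)$. Asymptotic notation refers to an arbitrary sequence of problems $(e,n,\delta)$.

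**Proof of Proposition 1.3.** Write $f=f_S$. Any two vectors satisfy $\max(v\vee v')+\max(v\wedge v')\le\max v+\max v'$, and the reverse inequality holds for minima. Hence
$$f(\omega\vee\omega')+f(\omega\wedge\omega')\le f(\omega)+f(\omega'),\tag{1}$$
which gives (i).

Let $r\ge0$ be the right side of (ii). Clearly $d(x,P)\ge r$. Choose $\omega^{jj'}\in P$ attaining $\rho_{jj'}$ and having $j$th coordinate $x_j$. Its $j'$th coordinate is then at most $x_{j'}+r$. The point $\bigvee_j\bigwedge_{j'}\omega^{jj'}\in P$ lies between $x$ and $x+r\mathbf 1$, which proves (ii).

By the triangle inequality, (iii) follows from the bound $f(\omega)-F(S)\ge d(\omega,P)$. To prove this bound, let $\omega'\in P$ be nearest to $\omega$. Normalize $v=\omega-\omega'$ to have minimum $0$, and let $r$ be its maximum. Put $\omega_t=\omega'+(v\wedge t\mathbf 1)$.

For $0\le t<r$, let $J=\{j:v_j>t\}$. For small $h>0$, applying (1) to $\omega'$ and $\omega_{t+h}-t\mathbf 1$ gives
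$$f(\omega_{t+h})-f(\omega_t)\ge f(\omega'+h\mathbf 1_J)-f(\omega')>0.$$
The last inequality holds because $\omega'+h\mathbf 1_J$ is nearer to $\omega$ than $\omega'$ is, and so is not in $P$. The function $t\mapsto f(\omega_t)$ is piecewise linear with integer slopes. Its slopes are therefore at least $1$, and $f(\omega)-f(\omega')\ge r$. ∎

**Proof of Lemma 1.4.** On each of the $e!$ cones determined by the order of the coordinates, the $e-1$ consecutive gaps are unimodular coordinates with sum $\|Z\|_{\rm tr}$. They are independent standard exponentials, so the density is $\exp(-\|z\|_{\rm tr})/e!$. The other claims follow from the order statistics property of the Poisson process and from $R\sim{\rm Gamma}(e+1)$. ∎

### Prerequisites for the proof of Theorem 2.2

Let $(R_i,Z_i)$, $i\in[n]$, and $(R,Z)$ be independent pairs as in Lemma 1.4. We call the $R_i$ and $R$ the *lengths*. Put $S=(Z_1,\dots,Z_n)$ and $P={\rm FW}(S)$. Conditioning on $S$ includes conditioning on the $R_i$. Define
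$$a_{ij}=R_i-Z_{ij},\qquad a_j=R-Z_j,\qquad c_{ik}=\min_j(a_{ij}+Z_{kj}).$$
The *potentials* of $\omega\in\mathbb R^e$ are
$$\tau_i=\min_j(\omega_j+a_{ij}),\qquad\beta_k=\max_j(\omega_j-Z_{kj}).$$
They satisfy
$$d(Z_i,\omega)=R_i+\beta_i-\tau_i.\tag{2}$$
Their increasing rearrangements are written $\tau_{(p)}$ and $\beta_{(p)}$. The *lower and upper corners* $l,u$ of $\omega$ are given by
$$l_j=\max_i(\tau_i-a_{ij}),\qquad u_j=\min_k(\beta_k+Z_{kj}).$$

Let ${\rm med}(\omega)$ be the average of the two middle values among the $2n$ potentials. It is continuous and monotone, and ${\rm med}(\omega+c\mathbf 1)={\rm med}(\omega)+c$. Thus
$$P^0=\{\omega\in P:{\rm med}(\omega)=0\}$$
is a compact set of representatives for $P$.

The *reflection* $(Z_{ij},Z_j,\omega)\mapsto(a_{ij},a_j,-\omega)$ preserves the law of the data. It sends $(\beta,\tau,l,u,P^0)$ to $(-\tau,-\beta,-u,-l,-P^0)$. Each statement below therefore has a reflected version.

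**Lemma A.1.** *Let $\omega\in P$. Then $\tau_i-\beta_k\le c_{ik}$ for all $i,k$, and $\beta_{(p)}\le\tau_{(p)}$ for all $p$. The box $[l,u]$ contains $\omega$, and all its points lie in $P$ and have the same potentials as $\omega$.*

*Proof.* The first inequality and $l\le\omega\le u$ follow from the definitions.

Fix $s$, and raise all coordinates with $\omega_j\le s$ by a small $h>0$. Every $\tau_i\le s$ rises by $h$, and no $\tau_i$ falls. Every $\beta_k>s$ is unchanged, and no $\beta_k$ rises by more than $h$. By (2) and optimality, $\#\{k:\beta_k\le s\}\ge\#\{i:\tau_i\le s\}$. This gives the second inequality.

Moving within $[l,u]$ away from $\omega$ cannot increase any $\beta_k$ or decrease any $\tau_i$. By (2) and optimality, none of them changes. ∎

**Lemma A.2.** *Let $x>0$. Let $J\subseteq[e]$ and $I,K\subseteq[n]$ be fixed nonempty sets, with $I\cap K=\emptyset$ in (c) and $|K|=p$.*

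*(a) $\mathbb P(\min_{j\in J}Z_j>x)\le\exp(-x|J|/e)$.*

*(b) With probability at least $1-\exp(-px/16)$, at least $\min(e/2,px/4)$ coordinates $j$ satisfy $\min_{k\in K}Z_{kj}\le x$.*

*(c) The probability that $c_{ik}>2x$ for all $(i,k)\in I\times K$ is at most*
$$\exp(-px/16)+\exp\Big(-|I|\,x\min\Big(\frac12,\frac{px}{4e}\Big)\Big).$$

*Proof.* Generate each vector by giving every Poisson arrival a uniformly chosen unused label from $[e]$. Until a label in $J$ appears, such labels arrive at rate at least $|J|/e$. This proves (a).

For (b), run the $p$ processes one after another, each for time $x$. While fewer than $e/2$ distinct labels have appeared, new labels arrive at rate at least $1/2$. The failure probability is thus at most $\mathbb P({\rm Poisson}(px/2)\le px/4)\le\exp(-px/16)$.

For (c), condition on the observations in $K$. Apply the reflection of (a) to each $i\in I$, with $J$ the set of coordinates found in (b). ∎

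**Lemma A.3.** *For every $\epsilon>0$ there is $C$ with the following property. Put*
$$b_x(t)=\big(x+C\log^2(3/t)\big)_+,\qquad\phi(x)=C\Big(\int_0^1\big(b_x(t)^2+b_x(t)\big)^2dt\Big)^{1/2}.$$
*If $n\ge40$, then with probability at least $1-\epsilon$ the following inequalities and their reflections hold for all $\omega\in P^0$, $p\in[n]$ and $x\in\mathbb R$:*
$$\beta_{(p)}\ge-C\lambda\log^2(3n/p),\tag{3}$$
$$\frac1e\sum_{j,k}(x\lambda-\beta_k-Z_{kj})_+\le\phi(x)\quad\text{if }n\le e,\tag{4}$$
$$\frac1e\sum_j(x\lambda-\omega_j)_+\le\phi(x)\quad\text{if }n>e.\tag{5}$$

*Proof.* All constants below depend only on $\epsilon$.

*Inequality (3).* For $p\le n/8$, put $r_p=C_1\log(3n/p)$. Take $K,I_0\subseteq[n]$ of sizes $p$ and $5p$. The set $I=[n]\setminus(K\cup I_0)$ has at least $n/4$ elements. Since $\lambda\ge1$ and $n\lambda^2\ge e$, Lemma A.2(c) gives
$$\mathbb P\Big(\min_{I\times K}c_{ik}>2r_p\lambda\Big)\le2\exp(-pr_p/16).$$
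There are at most $(3n/p)^{6p}$ pairs $(K,I_0)$. The probability that any of these events occurs is therefore at most $2\sum_{p\ge1}3^{-(C_1/16-6)p}$, which is small for large $C_1$.

Suppose that none occurs. Let $K$ index the $p$ smallest $\beta_k$, and let $I_0$ index the $5p$ smallest $\tau_i$. Lemma A.1 yields
$$\beta_{(5p)}\le\tau_{(5p+1)}\le\beta_{(p)}+2r_p\lambda.\tag{6}$$
At least $n$ potentials are nonnegative, so by Lemma A.1 at least $n/2$ of the $\tau_i$ are. For $p_0=\lfloor n/8\rfloor$ we have $5p_0\ge n/2$, and hence $\tau_{(5p_0+1)}\ge0$. Thus $\beta_{(p_0)}\ge-2r_{p_0}\lambda$, which proves (3) for $p\ge p_0$. For $p<p_0$, at most $1+\log_5(n/p)$ applications of (6) reach an index at least $p_0$. Each costs at most $2r_p\lambda$, so (3) follows.

*Inequality (4).* Let $W_k=\sup_{y\ge1}\#\{j:Z_{kj}\le y\}/y$. For a Poisson process $N$, the ratio $N(y)/y$ is a reversed martingale, so Doob's inequality gives $\mathbb EW_k^2\le8$. By Markov's inequality, we may assume that $n^{-1}\sum_kW_k^2\le C_2$.

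For $y\ge0$ we have $\sum_j(y-Z_{kj})_+\le W_k(y^2+y)$. Put $y_k=(x-\beta_k/\lambda)_+$. Since $\lambda^2=e/n\ge1$, the left side of (4) is at most $n^{-1}\sum_kW_k(y_k^2+y_k)$. By (3), the $p$th largest $y_k$ is at most $b_x(p/n)$. The Cauchy–Schwarz inequality and the monotonicity of $b_x$ give (4).

*Inequality (5).* Here $\lambda=1$. For $q\in[e]$, put $p=\lceil nq/(2e)\rceil$ and $r=C_3\log(3e/q)$. Consider the event that, for some $J$ of size $q$, fewer than $p$ indices $i$ have $\min_{j\in J}a_{ij}\le r$. By Lemma A.2(a), its probability is at most
$$\binom eq\binom n{p-1}\exp\Big(-\frac{nrq}{2e}\Big)\le(3e/q)^{(2-C_3/2)nq/e}\le3^{-(C_3/2-2)q}.$$
For large $C_3$, the sum over $q$ is small. Outside these events, take $J$ to index the $q$ smallest coordinates of $\omega$. Then $\tau_{(p)}\le\omega_{(q)}+r$. Together with (3) and Lemma A.1, this gives $\omega_{(q)}\ge-C_4\log^2(3e/q)$, which implies (5) for large $C$. ∎

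The function $\log^2(3/t)$ has finite moments of all orders on $(0,1)$. Hence, as $x\to\infty$, we have $\phi(x)=O(x^2)$, while $\phi(-x)$ decays faster than every power of $x$.

In both cases of Lemma A.3, the corners of every $\omega\in P^0$ satisfy
$$\frac1e\sum_j(x\lambda-u_j)_+\le\phi(x),\qquad\frac1e\sum_j(x\lambda+l_j)_+\le\phi(x).\tag{7}$$
Each $a_j$ and $Z_j$ has density at most $\mathbb ER^{-1}=1/e$. For a fixed sample and point satisfying (7), a union bound therefore gives
$$\mathbb P\big(\min_j(a_j+u_j)\le-s\lambda\mid S\big)\le\phi(-s),\qquad\mathbb P\big(\min_j(Z_j-l_j)\le-s\lambda\mid S\big)\le\phi(-s).\tag{8}$$

**Lemma A.4.** *If $n\ge40$, then $d(Z,P)=R+O_p(\lambda)$.*

*Proof.* Fix a point of $P^0$, with corners $l,u$. For $j\ne j'$, Lemma A.1 gives $\rho_{jj'}\ge u_j-l_{j'}$, so
$$Z_j-Z_{j'}-\rho_{jj'}\le R-(a_j+u_j)-(Z_{j'}-l_{j'}).$$
Proposition 1.3(ii) and (8) give $\mathbb P(d(Z,P)>R+2s\lambda)\le\epsilon+2\phi(-s)$.

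For the lower bound, put $(R_{n+1},Z_{n+1})=(R,Z)$ and let $S^+$ be the enlarged sample. Choose $\omega\in{\rm FW}(S^+)$ with median potential zero. By Proposition 1.3(iii), every $i\le n+1$ satisfies
$$d\big(Z_i,{\rm FW}(S^+\setminus Z_i)\big)=F(S^+)-F(S^+\setminus Z_i)\ge d(Z_i,\omega)=R_i+\beta_i-\tau_i.$$
Apply (3) and its reflection to $S^+$. The proportion of indices with $\beta_i<-s\lambda/2$ or $\tau_i>s\lambda/2$ is then at most $6\exp(-\sqrt{s/(2C)})$. By exchangeability,
$$\mathbb P(d(Z,P)<R-s\lambda)\le\epsilon+6\exp\big(-\sqrt{s/(2C)}\big).\qquad∎$$

Lemma A.3 allows different points of $P^0$ to have different exceptional potentials. We now show that many potentials are bounded above at all these points simultaneously. Put
$$\bar\omega_j=\max_{\omega\in P^0}\omega_j,\qquad M={\rm med}(\bar\omega)\ge0.$$
By Proposition 1.3(i), $\bar\omega\in P$, and so $\bar\omega-M\mathbf 1\in P^0$.

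**Lemma A.5.** *If $n\ge40$ and $e\to\infty$, then $M=O_p(\lambda)$.*

*Proof.* Fix $\epsilon$, and take $\phi$ from Lemma A.3. Note that $R/\lambda\to\infty$ in probability. By Lemma A.4 and Markov's inequality, there is $s>0$ with $\phi(-s)\le1/16$ such that, for large $e$,
$$\mathbb P\big(d(Z,P)\ge R-s\lambda>0\mid S\big)\ge1/2\tag{9}$$
with probability at least $1-\epsilon$. Fix a sample satisfying (9) and the conclusions of Lemma A.3. Fix also a reference point in $P^0$, with potentials $\beta_k$ and corners $l,u$.

Suppose that $M\ge(s+t)\lambda$ for some $t>2s$. We show that $t$ is bounded in terms of $s$ and $\phi$.

*Step 1.* We construct a vector $\hat u$ and finite sets $\mathcal F_j\subseteq P^0$ such that
$$\rho_{jj'}\ge\min(\hat u_j,t\lambda)-\max_{\xi\in\mathcal F_j}\xi_{j'}\qquad(j\ne j'),\tag{10}$$
$$\sum_{j:\,u_j<2s\lambda}|\mathcal F_j|\le\frac e\lambda\big(1+2\phi(t+1)\big).\tag{11}$$
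In addition, the first inequality of (7) will hold with $\hat u-M\mathbf 1$ in place of $u$. The second will hold with any $\xi\in\mathcal F_j$ in place of $l$.

If $n>e$, take $\hat u=\bar\omega$, and let $\mathcal F_j$ consist of one point of $P^0$ with $j$th coordinate $\bar\omega_j$. Then (10) and (11) are immediate. The additional properties follow from (5) and its reflection.

If $n\le e$, let $\hat u$ be the upper corner of $\bar\omega$. For each $k$, choose $\xi^k\in P^0$ maximizing the potential $\beta_k(\cdot)$, so that $\beta_k(\xi^k)=\beta_k(\bar\omega)$. By Lemma A.1, we may take $\xi^k$ to be its own lower corner. Put
$$K_j=\{k:\beta_k+Z_{kj}<t\lambda\},\qquad\mathcal F_j=\{l\}\cup\{\xi^k:k\in K_j\}.$$
The additional properties follow from (7).

Let $\zeta=\bigvee\mathcal F_j\in P$. The number $\beta_k(\zeta)+Z_{kj}$ is at least $\hat u_j$ for $k\in K_j$, and at least $t\lambda$ otherwise. Hence the upper corner of $\zeta$ has $j$th coordinate at least $\min(\hat u_j,t\lambda)$. Raising only the $j$th coordinate of $\zeta$ to that corner keeps it in $P$, which proves (10).

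If $u_j<2s\lambda$, then $K_j\ne\emptyset$, so $|\mathcal F_j|\le2|K_j|$. By (4) with $x=t+1$, we have $\lambda\sum_j|K_j|\le e\,\phi(t+1)$. This proves (11).

*Step 2.* Apply (8) to $u$, to $l$ and to $\hat u-M\mathbf 1$. With conditional probability at least $13/16$, every $j$ satisfies
$$a_j+u_j>-s\lambda,\qquad Z_j-l_j>-s\lambda,\qquad a_j+\hat u_j>t\lambda.$$
By (9) and Proposition 1.3(ii), with conditional probability at least $1/4$ these inequalities hold and there are $j\ne j'$ with
$$a_j+Z_{j'}+\rho_{jj'}\le s\lambda.$$
Since $\rho_{jj'}\ge u_j-l_{j'}$, such a pair has $-s\lambda<a_j+u_j<2s\lambda$. In particular, $u_j<2s\lambda$. By (10), it also has $Z_{j'}\le\xi_{j'}+(s-t)\lambda$ for some $\xi\in\mathcal F_j$.

Given $R$, the variables $a_j$ and $Z_{j'}$ are independent and uniform on $[0,R]$. A union bound yields
$$\frac14\le\mathbb ER^{-2}\sum_{j:\,u_j<2s\lambda}\ \sum_{\xi\in\mathcal F_j}3s\lambda\sum_{j'}\big(\xi_{j'}+(s-t)\lambda\big)_+\le6s\big(1+2\phi(t+1)\big)\phi(s-t).$$
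The right side tends to zero as $t\to\infty$. For a sufficiently large constant $t$, it follows that $\mathbb P(M\ge(s+t)\lambda)\le2\epsilon$ for large $e$. ∎

**Lemma A.6.** *Let $e\to\infty$. Let $K\subseteq[n]$ be determined by $S$ and its lengths, with $|K|\ge n/40$, and suppose that permuting the $e$ coordinates leaves $K$ unchanged. Put $v_j=\min_{k\in K}Z_{kj}$. If $\max_j\delta_j\le Be$ for a constant $B$ and $\sum_j\psi((\delta_j)_+)\to\infty$, then*
$$\lambda^{-1}\max_j(\delta_j-a_j-v_j)\to\infty\quad\text{in probability}.$$

*Proof.* Fix $\epsilon$. Apply Lemma A.2(b) to every subset of $[n]$ of size at least $n/40$, and to $x=2^iy_0$ for all $i\ge0$. The total failure probability is at most $\sum_i2^n\exp(-n2^iy_0/640)$, which is below $\epsilon$ for a large constant $y_0$. Outside this event,
$$\#\{j:v_j\le y\}\ge\min(e,ny)/320\qquad\text{for all }y\ge y_0.\tag{12}$$

Fix $T\ge\max(1,3y_0)$, and let $J=\{j:\delta_j>T\lambda\}$. The other coordinates contribute at most $e\,\psi(T\lambda)\le T^2$ to the sum in the hypothesis. Thus $\sum_{j\in J}\psi(\delta_j)\to\infty$. Let $N$ count the $j\in J$ with $a_j\le\delta_j/3$ and $v_j\le\delta_j/3$.

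Condition on $R$ and on the multiset of entries of $v$. Assume (12) and $R\le2e$; the latter has probability tending to one. The entries of $v$ are in uniformly random order and are independent of the $a_j$. Consequently, the conditional mean $\mu$ of $N$ is at least $c_B\sum_{j\in J}\psi(\delta_j)$, where $c_B>0$ depends only on $B$.

The summands of $N$ have nonpositive covariances. Indeed, if two thresholds admit $q\le q'$ entries of $v$, then two specified distinct coordinates meet them with probability $q(q'-1)/(e(e-1))\le qq'/e^2$. By Chebyshev's inequality, $N=0$ has conditional probability at most $1/\mu\to0$.

When $N>0$, the maximum in the statement exceeds $T\lambda/3$. Since $T$ and $\epsilon$ were arbitrary, the lemma follows. ∎

### Proofs of the main results

**Proof of Theorem 2.2.** If the theorem fails, there is a sequence of problems with $H(\delta)\to\infty$ and error bounded away from zero. By translation equivariance and symmetry between the classes, it suffices to show along a subsequence that
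$$\mathbb P\big(d(Z+\delta,P)>d(Z,P')\big)\to1,\tag{13}$$
where $P'$ is an independent copy of $P$.

Suppose first that $\|\delta\|_{\rm tr}/e\to\infty$ along a subsequence. Every $\omega\in P$ satisfies $n\|\omega\|_{\rm tr}\le f_S(\omega)+f_S(0)\le2\sum_iR_i$. Thus $P$, $P'$ and $Z$ all lie within $O_p(e)$ of the origin, and (13) follows.

Otherwise $\|\delta\|_{\rm tr}\le Be$ for a constant $B$. Since $H(\delta)\le\|\delta\|_{\rm tr}$, we have $e\to\infty$. Put $\kappa=e$ if $n=1$, and $\kappa=0$ otherwise. We claim that
$$d(Z,P)\le R+\kappa+O_p(\lambda),\tag{14}$$
and that, uniformly in $x$,
$$d(x,P)\ge\kappa+\max_j(x_j-v_j)+\max_j(-x_j-v'_j)-O_p(\lambda).\tag{15}$$
Here $v_j=\min_{k\in K}Z_{kj}$ and $v'_j=\min_{i\in K'}a_{ij}$, for sets $K,K'$ as in Lemma A.6.

*The case $n\ge40$.* Inequality (14) follows from Lemma A.4. Let $K=\{k:\beta_k(\bar\omega)\le M\}$. This set is unchanged by coordinate permutations, and $|K|\ge n/2$ by Lemma A.1. Every $\omega\in P^0$ satisfies $\omega_j\le\bar\omega_j\le v_j+M$. Reflection gives $K'$ and $M'$ with $\omega_j\ge-v'_j-M'$. By Lemma A.5, $M+M'=O_p(\lambda)$, and (15) follows.

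*The case $n<40$.* Here $\lambda\asymp\sqrt e$, and Lemma A.2(c) gives $c_{ik}=O_p(\lambda)$ for $i\ne k$. Any cyclically indexed vectors $x_i$ satisfy
$$\sum_id(x_i,\omega)=\sum_i\big[\max(x_i-\omega)+\max(\omega-x_{i+1})\big]\ge\sum_i\max(x_i-x_{i+1}).\tag{16}$$
Also $\max(Z_i-Z_k)=R_i-c_{ik}$ and $f_S(0)\le\sum_iR_i$. Hence
$$F(S)=\sum_iR_i-\kappa+O_p(\lambda).$$
For $n=1$ this holds because $F(S)=0$ and $R_1=e+O_p(\sqrt e)$.

Since $F(S\cup\{Z\})\le R+\sum_iR_i$, Proposition 1.3(iii) gives (14). Applying (16) to the cycle $x,Z_1,\dots,Z_n$ and subtracting $F(S)$ gives (15), with $K=\{1\}$ and $K'=\{n\}$.

*Conclusion.* By continuity, we may add a constant to $\delta$ so that $\sum_j\psi((\delta_j)_+)=\sum_j\psi((-\delta_j)_+)$. Both sums are then at least $H(\delta)/2$, and $|\delta_j|\le Be$. By (15),
$$d(Z+\delta,P)\ge R+\kappa+\max_j(\delta_j-a_j-v_j)+\max_j(-\delta_j-Z_j-v'_j)-O_p(\lambda).$$
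By Lemma A.6 and its reflection, each maximum divided by $\lambda$ tends to infinity in probability. Comparison with (14) for $P'$ proves (13). ∎

**Proof of Theorem 2.3.** Take the signs $s_j$ independent and uniform. Reveal to the classifier all the lengths and the representatives $\omega_y+Z\in\mathbb R^e$ of all observations. This can only reduce the optimal error. Given the lengths and $Y$, the $e$ columns of the data are independent.

In column $j$, let $Q_\pm$ be the law of the $2n$ training entries when $s_j=\pm1$. Let $\nu_\pm$ be the uniform law on $\pm\gamma_j/2+[0,R]$. The laws of the column under $Y=1$ and $Y=0$ are, respectively,
$$\tfrac12(Q_+\otimes\nu_++Q_-\otimes\nu_-),\qquad\tfrac12(Q_+\otimes\nu_-+Q_-\otimes\nu_+).$$
Their difference is $\frac12(Q_+-Q_-)\otimes(\nu_+-\nu_-)$. Their total variation distance is therefore
$${\rm TV}(\nu_+,\nu_-)\,{\rm TV}(Q_+,Q_-)\le\frac{\gamma_j}R\min\Big(1,\sum_{i=1}^{2n}\frac{\gamma_j}{R_i}\Big).$$
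By independence and $\mathbb ER^{-1}=1/e$, its expectation is at most $2\psi(\gamma_j)$. Total variation is subadditive over products, and the optimal error between two equally likely laws is $(1-{\rm TV})/2$. ∎

**Proof of Corollary 2.4.** (i) The second claim follows from Theorem 2.3. For the first, Theorem 2.2 reduces the problem to showing that $H(\delta)\to\infty$ in probability over the signs. We argue along subsequences.

Suppose that $\max_j\gamma_j/e\to\infty$. Unless all signs agree, $H(\delta)\ge\psi(\max_j\gamma_j/2)\to\infty$. If instead $\max_j\gamma_j/e$ is bounded, then so are the terms $\psi(\gamma_j)$. Considering $c\ge0$ and $c\le0$ in the definition of $H$ gives
$$H(\delta)\ge\min_\pm\sum_{j:\,s_j=\pm1}\psi(\gamma_j).$$
This tends to infinity in probability by Chebyshev's inequality.

(ii) Suppose that $\Delta(\delta)\ge D$. For any $c$, the coordinates with $|\delta_j-c|\ge D/2$ contribute at least $eD/2$ to $\sum_j|\delta_j-c|$. Hence $H(\delta)\ge\frac D2\min(1,\frac{nD}{2e})$, which tends to infinity if $D/\lambda\to\infty$.

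Conversely, take $\gamma_j=2D$ for all $j$. With probability at least $1-4/e$, each sign occurs at least $e/4$ times, and then $\Delta(\delta)\ge D$. By Theorem 2.3, the worst-case error is at least $1/2-e\,\psi(2D)-4/e$. This tends to $1/2$ if $D/\lambda\to0$. ∎

**Proof of Proposition 2.5.** Condition on the training data, and assume $v\ne0$. The variable $v^TZ$ is log-concave, and its variance is $\|v\|_2^2\,\mathbb ER^2/12\ge e^2\|v\|_2^2/12$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [9, Lemma 5.5]. The probabilities of $C(X)=1$ under the two classes thus differ by at most $\sqrt{12}\,|v^T\delta|/(e\|v\|_2)\le\sqrt{12}\,\|\delta\|_2/e$. ∎

**Proof of Theorem 3.2.** Put $w=e/n$ and
$$A_j=\min_iZ_{ij},\qquad B_j=\min_ia_{ij},\qquad L_j=A_j+B_j.$$
Let $\eta$ be the largest absolute value of a potential of a point of $P^0$. By (3) with $p=1$, its reflection and Lemma A.1, the corners of every such point satisfy
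$$|u_j-A_j|\le\eta,\qquad|l_j+B_j|\le\eta,\qquad\eta=O_p(\sqrt w\log^2e).\tag{17}$$

Given the lengths, the pairs $(A_j,B_j)$ are independent. For $x,y\ge0$,
$$\mathbb P(A_j>x,\ B_j>y\mid\text{lengths})=G(x+y),\qquad G(x)=\prod_i(1-x/R_i)_+.$$
Call the lengths *typical* if $R$ and all $R_i$ lie within $e^{2/3}$ of $e$. This has probability tending to one. For typical lengths and $0\le x\le w\log w$,
$$\log G(x)=-x/w+O(e^{-1/3}\log w)+O(n^{-1}\log^2w)=-x/w+O(1).\tag{18}$$

*Part (i).* Let $\xi\in P^0$ represent $\tilde\omega(S)$, and let $\xi'$ be an independent copy. Put $h=\|\delta\|_{\rm tr}$ and $V=d(Z,\xi)-d(Z,\xi')$. An observation from the class with estimation error $\xi$ is misclassified if $V>h$, and correctly classified if $V<-h$. Since $V$ is symmetric, it suffices to prove that $\mathbb P(|V|\le h)\to0$.

Let $\mathcal G$ be generated by $R$, the $R_i$, the seed used for $S$, and all the differences $Z_{ij}-A_j$. Each $L_j$ is $\mathcal G$-measurable. Given the lengths, each column of $S$ is uniform on a box, and $\mathcal G$ specifies it up to translation along $\mathbf 1$. Hence, given $\mathcal G$, the $A_j$ are independent and uniform on $[0,L_j]$. In particular,
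$$\mathbb E\big[(L_j-x)_+/L_j\mid\text{lengths}\big]=G(x)\qquad(x\ge0).\tag{19}$$

The selection is equivariant, and the potentials depend only on the lengths and the vectors $\xi-Z_i$. It follows that $g=A-\xi$ is $\mathcal G$-measurable.

Fix $\epsilon>0$. Since $w\ge\log^4e$, (17) gives a constant $C$ such that the following event $\mathcal E\in\mathcal G$ has probability at least $1-\epsilon$ for large $e$: the lengths are typical, and $g_j\le L_j+Cw$ for all $j$. Write
$$U_j=-a_j-\xi_j=g_j-a_j-A_j,\qquad U'_j=\xi_j-Z_j=-R-U_j.$$
Then $d(Z,\xi)=R+\max U+\max U'$. Let $j^*$ be the almost surely unique maximizer of $U_j$. Fix $T\ge1$, and put $x_*=\frac12w\log w-Tw$. Choose $t>0$ with $h=o(t)$ and $t=o(w^{3/4})$.

*Step 1: one of the two maxima exceeds $x_*$.* Given $\mathcal G$, the event $|\xi_j|>x_*+w$ has probability at least $(L_j-2x_*-2w)_+/L_j$. With probability $w/R$, the independent variable $Z_j$ then lies within $w$ of the appropriate end of $[0,R]$, so that $\max(U_j,U'_j)>x_*$. These events are conditionally independent over $j$. By (18) and (19), for typical lengths,
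$$\mathbb P(\max U\le x_*,\ \max U'\le x_*\mid\text{lengths})\le\Big(1-\frac wRG(2x_*+2w)\Big)^e\le\exp\big(-c\exp(2T)\big),$$
where $c>0$ is absolute.

*Step 2: $A_{j^*}$ is rarely small.* Put
$$y_j=\Big(g_j-\max\big(x_*,\max_{j'\ne j}U_{j'}\big)\Big)_+.$$
The events $E_j=\{j^*=j,\ U_j>x_*\}=\{a_j+A_j<y_j\}$ are disjoint. Given $\mathcal G$, the variable $y_j$ is independent of $(a_j,A_j)$. On $\mathcal E$ and for large $e$, we have $y_j\le L_j\le2R$. Therefore
$$\mathbb P(E_j\mid\mathcal G,y_j)\ge\frac{y_j^2}{4RL_j},\qquad\mathbb P(E_j,\ A_j\le t\mid\mathcal G,y_j)\le\frac{ty_j}{RL_j}.$$
The first inequality gives $\sum_j\mathbb E[\mathbb I_{\mathcal E}\,y_j^2/(RL_j)]\le4$.

On $\mathcal E$, the inequality $y_j>0$ forces $L_j>x_*-Cw$. Using (18) and (19) at $x=x_*-(C+1)w$, we obtain
$$\sum_j\mathbb E\Big[\mathbb I_{\mathcal E}\frac{\mathbb I(y_j>0)}{RL_j}\Big]=O(w^{-3/2}).$$
The Cauchy–Schwarz inequality now gives
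$$\mathbb P(\mathcal E,\ \max U>x_*,\ A_{j^*}\le t)=O(tw^{-3/4})\to0.$$

*Step 3: anti-concentration when $A_{j^*}>t$.* Fix $j$, and condition on $\mathcal G$, $Z$, $\xi'$ and all $A_{j'}$ with $j'\ne j$. The values of $A_j$ for which $j^*=j$ form an interval with endpoints $0$ and $b\le L_j$. On this interval, $\max U$ has slope $-1$ in $A_j$. Also $\max U'$ is constant there, because $U'_j$ is the smallest coordinate of $U'$.

The conditional probability of $\{j^*=j,\ A_j>t,\ |V|\le h\}$ is thus at most
$$\mathbb I(b>t)\frac{2h}{L_j}\le\frac{2h}t\cdot\frac b{L_j}.$$
Here $b/L_j$ is the conditional probability of $j^*=j$. Taking expectations and summing over $j$ gives $\mathbb P(|V|\le h,\ A_{j^*}>t)\le2h/t\to0$.

By reflection, Steps 2 and 3 also apply to $U'$, with $B_j$ in place of $A_j$. Hence
$$\limsup\mathbb P(|V|\le h)\le2\epsilon+\exp\big(-c\exp(2T)\big).$$
Letting $T\to\infty$ and $\epsilon\to0$ proves (i).

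*Part (ii).* We may decrease $D$ so that $D\le w$. Let $T\to\infty$ so slowly that $T\le\frac12\log w$ and $D^2w^{-3/2}\exp(-T)\to\infty$. This time, put $x_*=\frac12w\log w+Tw$.

Let $l,u$ be the corners of the centroid of ${\rm FW}(S)$. The lengths cancel from their definition, so the box $[l,u]$ is an equivariant function of the observed sample. Toss an independent fair coin for each coordinate, and select
$$\xi_j=\max(l_j,u_j-x_*)\ \text{ for heads},\qquad\xi_j=\min(u_j,l_j+x_*)\ \text{ for tails}.$$
By Lemma A.1, this is a selection. Define $\xi^*$ by the same formulas with $(-B_j,A_j)$ in place of $(l_j,u_j)$. Since $w\ge\log^8e$, (17) gives $d(\xi,\xi^*)\le2\eta=O_p(w^{3/4})=o_p(D)$.

The inequality $-a_j-\xi^*_j>x_*$ requires $B_j>2x_*+a_j$. By Lemma A.2(a), $\mathbb P(B_j>x)\le\exp(-x/w)$. Since $a_j$ has density at most $1/e$, the expected number of such $j$ is at most
$$\int_{2x_*}^\infty\exp(-x/w)\,dx=\exp(-2T)\to0.$$
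Together with its reflection, this shows that $d(Z,\xi^*)\le R+2x_*$ with probability tending to one.

For each $j$ with $\delta_j\ge D$, consider the event that its coin shows heads and
$$a_j\le D/4,\qquad A_j\le D/4,\qquad B_j>x_*.$$
On this event, $\delta_j-a_j-\xi^*_j\ge x_*+D/2$. Given typical lengths, these events are independent. By (18) and the inequality $G(x+y)\le G(x)G(y)$, each has probability
$$\frac D{8R}\big(G(x_*)-G(x_*+D/4)\big)\ge\frac ce\,D^2w^{-3/2}\exp(-T).$$
There are at least $e/4$ of them, so at least one occurs with probability tending to one. The reflected argument applies to the coordinates with $\delta_j\le-D$. Hence $d(Z+\delta,\xi^*)\ge R+2x_*+D$ with probability tending to one, and the same holds for $-\delta$.

The distance to the point selected for the wrong class therefore exceeds the distance to the point selected for the correct class by at least $D-o_p(D)$. ∎
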